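# When Does Reciprocation with Memory Stabilize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** People respond to the whole history of a relationship, but the convergence results of Polevoy, de Weerdt and Jonker concern agents who see only the last action. We analyze the full-history model that those authors propose, taking an opinion to be a normalized average of all past actions with nonincreasing discounts. For a finite connected undirected network with nondegenerate reciprocation coefficients, we determine exactly when the actions converge for all kindness values and all schedules in which everybody keeps acting. Call an agent's reputation *intermediate* if the largest mean age at which a neighbor remembers her $m$ actions is neither $O(1)$ nor $\Theta(m)$. Convergence is guaranteed if and only if some agent is anchored to her own kindness or at most one reputation is intermediate. In particular, unanchored agents who discount an action of age $p$ by $p^{-\beta}$ can oscillate forever exactly when $1\le\beta\le2$. If the agents act at comparable rates, then the actions converge for all nonincreasing discounts, with no summability or moment condition.

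## 1 Introduction

Colleagues, spouses and countries return favors and repay harm. Before advising any of them, we need to know whether their interaction will settle down.

Research on reciprocity explains why it arises [1, 13] and describes how it develops. For the second purpose, Polevoy, de Weerdt and Jonker [10] consider agents who act on their neighbors at arbitrary times. An agent combines what she has received either with her innate kindness (the *fixed* attitude) or with her own previous action (the *floating* attitude). Their convergence results concern agents who remember only the last actions. They point out that this is a simplification, and they define a cumulative opinion that discounts the whole past, without analyzing it.

The simplification matters, because human forgetting is often well described by a power law [15]. Old actions then keep a substantial weight, and consensus theorems for bounded delays [2, 3] do not apply. We ask which ways of forgetting still guarantee stabilization.

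**Example 1.** Consider an office of floating colleagues who all interact. Each weighs the $p$-th most recent action of another by $p^{-\beta}$. Some work intensively while others are away. Can the office alternate forever between good and bad relations, although everybody only takes averages?

Under mild assumptions on the coefficients, it can do so exactly when $1\le\beta\le2$. Both faster and slower forgetting prevent it, and so does replacing one colleague by somebody who never forgets.

Section 2 defines the model and classifies memories by their mean age. Section 3 explains the mechanism for two agents, and Section 4 treats networks. There are two main contributions, both for normalized nonincreasing discounts. Theorem 2 gives a necessary and sufficient condition for convergence under every schedule, on every connected network, with a different memory for each agent. Theorem 3 shows that no such memory can prevent floating agents from converging when they act at comparable rates. Lasting oscillation therefore needs both intermediate memory and very uneven timing.

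## 2 Modeling Reciprocation with Memory

### 2.1 Basic

The agents $1,\dots,n$, with $n\ge2$, are the nodes of a connected undirected graph of diameter $D$. Agent $i$ has the set of neighbors $N(i)$ and degree $d(i)$. We regard each edge as two directed edges.

A *schedule* gives each agent an infinite set $T_i\subseteq\{0,1,\dots\}$ that contains $0$. At each time in $T_i$, she takes one real-valued action on each neighbor. Her *count* is $m_i(t)=|T_i\cap[0,t]|$. Her $l$-th action on $j$ has *index* $l$ and value $a_{i,j}(l)$. The first value is her *kindness*, $a_{i,j}(1)=k_i$. Her last action on $j$ is $x_{i,j}(t)=a_{i,j}(m_i(t))$.

### 2.2 Reciprocation

Agent $i$ has a discount function $1=\delta_i(1)\ge\delta_i(2)\ge\dots\ge0$. Put $W_i(m)=\sum_{p\le m}\delta_i(p)$.

**Definition 1.** The *opinion* of $i$ about her neighbor $j$ is
$$\bar x_{j,i}(t)=\frac1{W_i(m)}\sum_{p=1}^{m}\delta_i(p)\,a_{j,i}(m+1-p),\qquad m=m_j(t).$$

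This is the cumulative opinion from the Additional Notes of [10], divided by $W_i(m)$ to make it an average. Age is measured in actions of the observed agent.

Agent $i$ has reciprocation coefficients $r_i,r_i'\ge0$, with sum $s_i$. Her *target* for $j$ is
$$\tau_{i,j}=\frac1{s_i}\Big(r_i\,\bar x_{j,i}+\frac{r_i'}{d(i)}\sum_{k\in N(i)}y_{k,i}\Big).$$
We treat two versions together. In the version of [10], the neighborhood is judged by its last actions, so $y=x$. In the other, it is judged by opinions, so $y=\bar x$.

**Definition 2.** At a positive time $t\in T_i$, agent $i$ acts by
$$x_{i,j}(t)=s_i\,\tau_{i,j}(t-1)+(1-s_i)\cdot\begin{cases}k_i&\text{if she is \emph{fixed}},\\ x_{i,j}(t-1)&\text{if she is \emph{floating}}.\end{cases}$$

**Standing assumption.** Every agent has $r_i'>0$ and $s_i<1$. In the version $y=x$, she also has $r_i>0$, since otherwise her opinions are never used.

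All actions lie in the convex hull of the kindness values.

### 2.3 Reputation

The mean age of the memory of $i$, and the largest mean age at which $j$ is remembered, are
$$\mu_i(m)=\frac1{W_i(m)}\sum_{p\le m}p\,\delta_i(p),\qquad \nu_j(m)=\max_{i\in N(j)}\mu_i(m).$$

**Definition 3.** The *reputation* of $j$ is *short* if $\sup_m\nu_j(m)<\infty$, *long* if $\inf_m\nu_j(m)/m>0$, and *intermediate* otherwise. We classify the *memory* of $i$ in the same way, using $\mu_i$.

For $\delta(p)=p^{-\beta}$, summation gives the following.

| Exponent | Order of $\mu(m)$ | Memory |
|---|---|---|
| $0\le\beta<1$ | $m$ | long |
| $\beta=1$ | $m/\log m$ | intermediate |
| $1<\beta<2$ | $m^{2-\beta}$ | intermediate |
| $\beta=2$ | $\log m$ | intermediate |
| $\beta>2$ | $1$ | short |

**Lemma 1.**

(a) The function $\nu_j$ is nondecreasing, $\nu_j(m)\le m$, and $\nu_j(2m)\le4\nu_j(m)$.

(b) If $j$ has a short reputation, then $\sum_p p\,\delta_i(p)<\infty$ for all $i\in N(j)$.

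(c) If it is long, there is $c>0$ such that for every $m$, some $i\in N(j)$ has $\delta_i(m)/W_i(m)\ge c/m$.

(d) If it is intermediate, then for all $\zeta\in(0,1)$ and $A\ge1$ there are positive integers $\ell\le M$ such that $\nu_j(M)\ge A\ell$ and $W_i(\ell)\ge(1-\zeta)W_i(M)$ for all $i\in N(j)$.

*Proof.* (a) The first two claims hold because $\mu_i(m)$ is an average of $1,\dots,m$, and increasing $m$ adds a larger number to it. For the third, the terms $p=2q-1$ and $p=2q$ together contribute at most $4q\,\delta_i(q)$ to the numerator.

(b) If $\mu_i\le B$ for an integer $B$, Markov's inequality gives $W_i(m)\le2W_i(2B)$ for all $m$. Hence $\mu_i(m)W_i(m)$ is bounded.

(c) Let $c_0=\inf_m\nu_j(m)/m$ and $M=\lceil2m/c_0\rceil$. Some neighbor satisfies
$$c_0M\le\mu_i(M)\le m+M^2\delta_i(m)/W_i(m).$$
Thus $\delta_i(m)/W_i(m)\ge c_0/(2M)$.

(d) If all the neighbors' discounts are summable, choose $\ell$ with $W_i(\ell)\ge(1-\zeta)\sum_p\delta_i(p)$ for all of them. Then choose $M$ using the unboundedness of $\nu_j$.

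Otherwise, put $\kappa=\zeta^2/(16A)$. We have $\mu_i(\ell)\ge\ell^2\delta_i(\ell)/(2W_i(\ell))$, and the reputation is not long. So some $\ell$ satisfies $\delta_i(\ell)\le\kappa W_i(\ell)/\ell$ for all $i\in N(j)$. Let $M$ be the largest integer with $W_i(M)\le(1+\zeta)W_i(\ell)$ for all these $i$. This gives the required bound on $W_i(\ell)$.

Take an $i$ that violates this inequality at $M+1$. Her ages in $(\ell,M]$ have total discount at least $(\zeta-\kappa)W_i(\ell)\ge\frac34\zeta W_i(\ell)$. Those not exceeding $\zeta\ell/(4\kappa)$ contribute at most $\frac14\zeta W_i(\ell)$. Since $W_i(M)\le2W_i(\ell)$, we obtain $\mu_i(M)\ge\frac{\zeta\ell}{4\kappa}\cdot\frac\zeta4=A\ell$. ∎

### 2.4 Clarifications

We call $x_{j,i}$ and $\bar x_{j,i}$ the *registers* of the edge $(j,i)$, and we call $j$ their *owner*. Each is a weighted average of the actions on this edge, with $x_{j,i}$ corresponding to the discounts $1,0,0,\dots$. The weights have two properties.

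- **(F1)** Once an action has been taken, its weight in a register never increases.
- **(F2)** At any time, the weights of the actions taken so far are nondecreasing in their index.

A noninitial action of a floating agent $i$ on $j$ *reads* the registers $x_{i,j}$, $\bar x_{j,i}$ and $y_{k,i}$ for $k\in N(i)$. It is a convex combination of them with positive coefficients. Let $\alpha>0$ be the least such coefficient in the network.

Suppose that all agents are floating, and let $t(z)$ be the time of an action $z$. The *trace* of $z$ is the following Markov chain $Z_0=z,Z_1,\dots$. From a noninitial action $z'$, choose a register according to the coefficients of $z'$. Then choose an action according to the weights of that register at time $t(z')-1$. If $j$ owns the register, we call this step a *draw from $j$ at count $m_j(t(z')-1)$*. The chain ends at an initial action, and the values along it form a martingale.

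After a draw from $j$ yields index $l$, all later draws from $j$ have counts below $l$. In particular, no count of $j$ is used twice.

**Lemma 2.** For $l\le M$, the probability that some draw from $j$ at a count of at least $M$ yields an index of at most $l$ is at most $l/M$.

*Proof.* By (F2), the conditional probability that such a draw yields an index at most $l$ is at most $l/M$ times the conditional probability that it yields an index at most $M$. The latter happens for at most one such draw. Sum over the draws. ∎

## 3 Pairwise Interaction

For two agents, the reputation of each is the memory of the other. The following is therefore a case of Theorem 2 below.

**Theorem 1.** The actions of two floating agents converge for all kindness values and all schedules if and only if at least one of the agents has a short or a long memory.

Informally, oscillation arises as follows. By Lemma 1(d), an agent can hide a long record of kind actions behind a relatively short run of unkind ones. The old record is then almost invisible. If her partner keeps reflecting her reputation back to her, however, its small influence accumulates and makes her kind again. Her partner follows, hiding his own unkind record in the process, and then they exchange roles.

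To start this cycle, the present reputation of an agent must differ from what it will become under such reflection. The next lemma provides this for a pair.

**Lemma 3.** Let $\delta$ be an intermediate memory with partial sums $W$, and let $s\in(0,1)$ and $\rho\in(0,1]$. Put $a(1)=0$ and $a(2)=s$. For $m\ge2$, put
$$e(m)=\frac{\rho}{W(m)}\sum_{p\le m}\delta(p)a(m+1-p)+(1-\rho)a(m),\qquad a(m+1)=(1-s)a(m)+s\,e(m).$$
Then $e$ is not constant.

*Proof.* Suppose that $e\equiv\theta$, so $\theta\le s<1$. The differences $b(m)=a(m)-\theta$ satisfy $b(1)=-\theta$ and $b(m)=(s-\theta)(1-s)^{m-2}$ for $m\ge2$. For $m\ge2$ we also have
$$F(m):=\rho\sum_{p\le m}\delta(p)b(m+1-p)+(1-\rho)W(m)b(m)=0.$$
Expanding $F(m+1)-(1-s)F(m)=0$ gives
$$\delta(m+1)\big[\rho\theta-(1-\rho)b(m+1)\big]=\rho s(1-\theta)\,\delta(m).$$
All discounts are positive, because the memory is not short. The bracket is therefore positive, and it is nondecreasing in $m$. Hence the ratios $\delta(m+1)/\delta(m)\le1$ are nonincreasing for $m\ge2$. If they all equal $1$, the memory is long. Otherwise $\delta$ decays geometrically and the memory is short. Both cases are excluded. ∎

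## 4 Multi-Agent Interaction

We now state the general criterion.

**Theorem 2.** Under the standing assumption, the actions converge for all kindness values and all schedules if and only if some agent is fixed or at most one agent has an intermediate reputation.

The criterion does not depend on the values of the reciprocation coefficients.

**Example 2.** In the office of Example 1, one colleague with a long memory gives everybody else a long reputation. Convergence is then guaranteed, whatever the others remember. In contrast, if $n\ge3$, one colleague has an intermediate memory, and the rest have short memories, then the office can oscillate.

**Example 3.** In a star of at least three floating agents, convergence is guaranteed exactly when the memory of the center is short or long. The memories of the leaves are irrelevant.

Theorem 2 follows from Proposition 1, Theorem 3 and Theorem 4, which we prove in turn.

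### 4.1 Fixed Reciprocation

This case uses the classical argument for asynchronous contractions [2].

**Proposition 1.** If some agent is fixed, then all actions converge. The limits depend on neither the schedule nor the discounts.

*Proof.* For a vector $\lambda$ indexed by the directed edges, put
$$(Q\lambda)_{i,j}=\frac1{s_i}\Big(r_i\lambda_{j,i}+\frac{r_i'}{d(i)}\sum_{k\in N(i)}\lambda_{k,i}\Big)$$
for floating $i$, and omit the factor $1/s_i$ for fixed $i$.

We claim that $0\le\lambda\le Q\lambda$ implies $\lambda=0$. If a positive maximum is attained at $(i,j)$, then $i$ is floating, and the maximum is attained at every $(k,i)$ as well. By connectivity all agents are floating, a contradiction.

Applying the claim to absolute values shows that $I-Q$ is invertible. Let $x^*$ solve $x^*=Qx^*+k'$, where $k'_{i,j}$ is $(1-s_i)k_i$ for fixed $i$ and $0$ otherwise. Put $\lambda_{i,j}=\limsup_t|x_{i,j}(t)-x^*_{i,j}|$. By (F2), the weight of each given action tends to zero, so $\limsup_t|\bar x_{i,j}(t)-x^*_{i,j}|\le\lambda_{i,j}$. Definition 2 now gives $\lambda\le Q\lambda$. ∎

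### 4.2 Floating Reciprocation: Convergence

**Theorem 3.** Let all agents be floating, and let $U$ be the set of those with an intermediate reputation. Suppose that for some $R$,
$$m_i(t)\le R\,m_j(t)\qquad\text{for all }i,j\in U\text{ and all }t.$$
Then all actions converge to a common limit.

The hypothesis is automatic when $|U|\le1$. For arbitrary memories, it holds when every $T_i$ has positive lower density. This includes synchronous schedules and schedules with bounded gaps.

The proof follows the weights of nearly maximal and nearly minimal actions. Without convergence, the smaller of these two weights would have to decrease faster than the reciprocal of the count, and we show that it cannot. We first normalize the values.

**Lemma 4.** Suppose that the actions have no common limit. For every $\eta\in(0,\frac12)$ there are a time $t_0$ and a function $g$ from the actions to $[0,1]$ with the following properties. First, $g(z)=\mathbb E_z\,g(Z_1)$ whenever $t(z)>t_0$. Second, each of $g\le\eta/2$ and $g\ge1-\eta/2$ holds at infinitely many actions.

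*Proof.* List all actions chronologically, and rescale their values affinely to have lower limit $0$ and upper limit $1$. For $t(z)\le t_0$, let $g(z)$ be the value of $z$ clipped to $[0,1]$. Define $g$ at later actions by the required recursion.

Choose $l$ such that all values of index above $l$ are within $\eta/8$ of $[0,1]$. For $t(z)>t_0$, the difference between $g(z)$ and the value of $z$ is at most the expected clipping error at the first action of the trace taken by time $t_0$. By Lemma 2, this action has index at most $l$ with probability at most $\sum_j l/m_j(t_0)$. The values are bounded, so the difference is at most $\eta/4$ when $t_0$ is large. ∎

For the rest of this subsection, stop each trace at its first action taken by time $t_0$. Call an action *low* if $g\le\eta$ and *high* if $g\ge1-\eta$. Let $L(t)$ be the largest total weight that one register gives to low actions at time $t$. Define $H(t)$ likewise for high actions.

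Let $\sigma$ be the first $k\ge0$ with $g(Z_k)\ge\frac12$, or $\infty$ if there is none, and put $\phi(z)=\mathbb E_z2^{-\sigma}$. Since $g(Z_k)$ is a nonnegative martingale,
$$\phi(z)\le\mathbb P_z(\sigma<\infty)\le2g(z).\tag{1}$$
The next lemma says that high actions remembered anywhere in the network affect every new action, whatever the schedule.

**Lemma 5.** There are $c_1,\eta_1>0$, depending only on $\alpha$ and $D$, such that if $\eta\le\eta_1$, then $\phi(z)\ge c_1H(t(z))$ for all sufficiently late actions $z$.

*Proof.* Put $q=D+4$, $\Gamma=2^{q+3}/\alpha$, $\eta_1=\Gamma^{-q}/2$ and $c_1=2^{-q-1}\Gamma^{-q}$. Write $h=H(t(z))$, and assume that $h>0$.

Let $f_1=1-g$ and $f_2=\phi$. If $t(z')>t_0$ and $z'$ reads a register, then the average of $f_k$ in that register at time $t(z')-1$ is at most $2f_k(z')/\alpha$. For $f_1$ this follows from the recursion. For $f_2$, either $\phi(z')=1$ or $\phi(z')=\frac12\mathbb E_{z'}\phi(Z_1)$. By Markov's inequality,
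$$\text{the actions with }f_k\le\Gamma f_k(z')\text{ have weight at least }1-2^{-q-2}\text{ there.}\tag{2}$$

We move two tokens backwards in time. Each occupies a register and holds a set of actions on its edge. Its weight is the weight of this set in the register at the current time. We start at time $t(z)$. Token 1 occupies a register attaining $h$ and holds its high actions. Token 2 occupies the last-action register of the edge of $z$ and holds $\{z\}$.

*A move.* Let $z'$ be the latest action held by either token, breaking ties arbitrarily, and let token $k$ hold it. The current time becomes $t(z')-1$. Token $k$ moves to a register of our choice that $z'$ reads, and takes the set in (2).

The other token stays. If its actions taken before $t(z')$ carry at least half of its weight, it keeps them, and by (F1) going back in time does not reduce their weight. Otherwise, more than half of its weight is on one action taken at time $t(z')$. In this case it holds only the preceding action on the same edge. Because an action reads its predecessor, this multiplies the value of that token's function $f$ by at most $2/\alpha\le\Gamma$. The predecessor is now the newest action on its edge, so its weight is at least that of any single action in this register at any later time.

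Thus a staying token keeps at least half of its weight. During the first $q$ moves, the following hold.

- Token 1 has weight at least $2^{-q-1}h$. Its actions have $1-g\le\Gamma^q\eta\le\frac12$, and hence $\phi=1$.
- Token 2 has weight at least $2^{-q-1}$. Its actions have $\phi\le\Gamma^q\phi(z)$.

By (F2), at current time $t$, token 2 holds an action of index at least $2^{-q-1}\min_i m_i(t)$. All counts tend to infinity. So if $z$ is late enough, all $q$ moves use actions taken after $t_0$, as (2) requires.

*A capture.* We can force one token to enter the register of the other within $q$ moves, in whatever order they move. While the owners of their registers differ, the mover uses a register $y$ to bring its owner one step closer to the other owner. After at most $D$ moves, both registers have the same owner $j$. Call the next mover $P$, and let the other token $P'$ be on the edge $(j,i)$.

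1. Token $P$ moves to $y_{i,j}$.
2. If $P'$ moves next, it captures. If $P$ moves, it goes to $\bar x_{j,i}$, and this captures unless $P'$ is on $x_{j,i}$.
3. In that case, $P$ captures if it moves again. If $P'$ moves, it goes to $\bar x_{i,j}$.
4. Now the actions of each token read the register of the other, so the next move captures.

If token 2 captures, the average of $\phi$ in the register that it enters is at least $2^{-q-1}h$ and at most $\Gamma^q\phi(z)$. If token 1 captures, its new set meets the set of token 2 by (2), so $1\le\Gamma^q\phi(z)$. In both cases $\phi(z)\ge c_1h$. ∎

We can now prove the theorem.

*Proof of Theorem 3.* Suppose that there is no common limit. Apply Lemma 4 with a small $\eta\le\eta_1$, whose required size will depend only on the graph, $\alpha$, the discounts and $R$. Put $w(t)=\min\{L(t),H(t)\}$. Replacing $g$ by $1-g$ exchanges $L$ and $H$, and Lemma 5 applies to both functions. Below, $t$ is any sufficiently late time.

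*Step 1: $w(t)$ is small.* Let $z$ be the latest low or high action taken by time $t$. Its time tends to infinity with $t$. By symmetry, assume that it is low. Then (F1), Lemma 5 and (1) give
$$w(t)\le H(t)\le H(t(z))\le2\eta/c_1.\tag{3}$$

*Step 2: a trace needs many draws to pass time $t$.* By symmetry, assume now that $w(t)=L(t)$. Start a trace at an action after time $t$ with $g\le\eta/2$. By the maximal inequality for nonnegative martingales, it visits only low actions with probability at least $\frac12$.

Call a draw *live* if all actions visited before the draw are low and were taken after time $t$. For some agent $j$, with probability at least $1/(2n)$, a live draw from $j$ yields a low action of index at most $m:=m_j(t)$.

We choose $m^+$ so that draws from $j$ at counts of at least $m^+$ yield an index of at most $m$ with total probability at most $1/(4n)$. If the reputation of $j$ is not short, take $m^+=4nm$ and use Lemma 2. If it is short, take $m^+=m+B$, where $B\ge1$ satisfies
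$$\sum_{i\in N(j)}\ \sum_{p\ge B}\ \sum_{p'>p}\delta_i(p')\le\frac1{4n}.$$
Such a $B$ exists by Lemma 1(b), and it suffices because no count is used twice.

Let $X$ be the number of live draws from $j$ at counts in $[m,m^+)$. By (F1), each yields a low action of index at most $m$ with conditional probability at most $w(t)$. Therefore
$$w(t)\,\mathbb EX\ge\frac1{4n},\qquad X\le m^+-m.\tag{4}$$
Each of these draws except the last leads, before step $\sigma$, to an action of $j$ with index in $(m,m^+)$.

*Step 3: $j$ belongs to $U$.* If the reputation of $j$ is short, then $X\le B$.

If it is long, apply Lemma 1(c) at $4nm$ to choose a neighbor $i$. A draw from $\bar x_{j,i}$ at a count in $[m,4nm)$ then yields an index of at most $m$ with probability at least $c/(4n)$. From an action of $j$ with index in $(m,m^+)$, the trace chooses $y_{i,j}$ with probability at least $\alpha$. Unless this already takes it to time $t$ or earlier, it next chooses $\bar x_{j,i}$ with probability at least $\alpha$. So each visit to such an action of $j$ is the last with probability at least $\alpha^2c/(4n)$, and $\mathbb EX\le1+4n/(\alpha^2c)$.

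For small $\eta$, both bounds contradict (3) and (4). Hence $j\in U$. If $U$ is empty, the proof ends here.

*Step 4: $w$ decreases too fast.* Put $m^*(t)=\max_{i\in U}m_i(t)$. By (4),
$$w(t)\,m^*(t)\ge\frac1{16n^2}.\tag{5}$$
For small $\eta$, (3) and (4) give $\mathbb EX\ge2$. So the expected number of visits before step $\sigma$ to actions of $j$ with index in $(m,4nm)$ is at least $\mathbb EX-1\ge1/(8n\,w(t))$. On the other hand, the Markov property and (1) give
$$\mathbb E\sum_{k<\sigma}\phi(Z_k)=\mathbb E\Big[\mathbf 1_{\sigma<\infty}\sum_{k<\sigma}2^{k-\sigma}\Big]\le\mathbb P(\sigma<\infty)\le\eta.$$
Thus one of these actions has $\phi\le8n\eta\,w(t)$. Let $t'>t$ be its time. Lemma 5 gives $w(t')\le8n\eta\,w(t)/c_1$, and the hypothesis gives $m^*(t')\le R\,m_j(t')\le4nR\,m^*(t)$. For $\eta\le c_1/(64n^2R)$, it follows that
$$w(t')\,m^*(t')\le\tfrac12\,w(t)\,m^*(t).$$
Every sufficiently late $t$ has such a $t'$. Iterating contradicts (5). ∎

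### 4.3 Floating Reciprocation: Oscillation

**Theorem 4.** Let all agents be floating, and let two distinct agents $u,v$ have intermediate reputations. Then there is a schedule under which no $x_{i,j}(t)$ converges, for every kindness vector outside a finite union of proper linear subspaces.

We construct the schedule with kindness values in $[0,1]$, letting one agent act at a time. Let $\xi$ denote the vector of all register values, with the maximum norm.

The targets of $i$ do not change while only $i$ acts. Her *ideal turn* is the linear map that replaces $x_{i,j}$ and $\bar x_{i,j}$ by $\tau_{i,j}$ for every $j\in N(i)$. It is given by a stochastic matrix, so it does not expand distances.

A real turn approximates it. Suppose that $i$ acts $b+\ell$ times in a row, that $(1-s_i)^b\le\zeta$, and that her last $\ell$ actions then have weight at least $1-\zeta$ in all her registers. These actions are within $\zeta$ of the targets, so the result is within $2\zeta$ of the ideal turn. By (F2), a large enough $\ell$ always achieves this.

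Let $\Phi_v$ be the composition of the ideal turns of all agents except $v$, in a fixed order. By induction on $d$, after $d$ or more applications of $\Phi_v$, the registers of every agent within distance $d$ of $v$ give positive weight to those of $v$. So $\Phi_v$ is the matrix of an absorbing Markov chain. Its powers converge to a stochastic matrix $\Pi_v$, and $\Pi_v\xi$ depends only on the registers of $v$.

The *solo process* of $v$ is a hypothetical continuation of her history, in which she computes each new action from $\Pi_v\xi$ instead of $\xi$. Each solo action is a fixed convex combination of her own registers. Every $\bar x_{v,i}$ has coefficient at least $\alpha^2$ in it, because $v$ reads $y_{i,v}$, which has been set to a target giving weight at least $\alpha$ to $\bar x_{v,i}$. The solo process has its own trace, to which Lemma 2 applies. We define $\Pi_u$ and the solo process of $u$ in the same way.

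**Definition 4.** A finite history is *ready to fall from $\theta_1$ to $\theta_0$* if both of the following hold.

- All present targets of $u$ are at least $\theta_1$.
- For some $K\ge0$, after $K$ solo steps of $v$, all coordinates of $\Pi_v\xi$ not owned by $v$ are at most $\theta_0$.

Being *ready to rise from $\theta_0$ to $\theta_1$* is defined by exchanging $u$ with $v$, exchanging $\theta_0$ with $\theta_1$, and reversing the inequalities.

**Lemma 6.** Let $0\le\theta_0<\theta_1\le1$ and $\varepsilon\in(0,1)$. A history that is ready to fall from $\theta_1$ to $\theta_0$ has a finite extension that is ready to rise from $\theta_0+\varepsilon$ to $\theta_1-\varepsilon$. In this extension every agent except possibly $v$ acts. At some moment all last actions of $u$ are at least $\theta_1-\varepsilon$, and at the end all last actions of the agents other than $v$ are at most $\theta_0+\varepsilon$. The symmetric statement also holds.

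*Proof.* *Parameters.* Take $K$ from Definition 4. Choose $S\ge1$ such that $\|\Phi_v^S\xi-\Pi_v\xi\|\le\varepsilon/(2(K+1))$ for all $\xi$ with entries in $[0,1]$. Put $\zeta=\varepsilon/(4nS(K+1))$, and choose $b$ with $(1-s_i)^b\le\zeta$ for all $i$. Let $m_0$ be the present count of $u$ plus $b$.

Apply Lemma 1(d) to $u$, with this $\zeta$ and a large $A$, to obtain $\ell$ and $M\ge A\ell$. Put
$$\Lambda=(K+1)S(b+\ell)\le C\ell,\qquad C=(K+1)S(b+1).$$
Neither $C$ nor $m_0$ depends on $A$.

*Choosing where $u$ will be low.* Consider the trace of the solo process of $u$, started by a draw from one of her registers at count $M$ and continued down to index $1$. Its law does not depend on the values of the actions. By Lemma 1(a), a step from an index of at least $M/2+1$ lowers the index by at least $\alpha^2A\ell/4$ in expectation. The total decrease is at most $M$. So the expected number of visits to such indices is at most $4M/(\alpha^2A\ell)$.

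There are at most $2n$ starting registers. For large $A$, there are at least $M/(4\Lambda)$ disjoint integer intervals $(m,m+\Lambda]$ with $M/2\le m\le M-\Lambda$. Hence one of them is visited with probability at most $32nC/(\alpha^2A)$, from every starting register. Take $A$ so large that this bound is at most $\varepsilon/3$ and $m_0\le\varepsilon A/6$, and fix such an interval. Then $m_0/m\le\varepsilon/3$.

*The extension.* First, $u$ acts alone until her count is $m$. Her actions with indices in $(m_0,m]$ are at least $\theta_1-\zeta$.

A *batch* consists of $S$ passes of real turns through the agents other than $v$, in the order of $\Phi_v$. Perform $K+1$ batches, letting $v$ act once between consecutive batches. In each turn of $u$, she acts exactly $b+\ell$ times, so her count ends at $m+\Lambda\le M$. By Lemma 1(d), each of her turns is within $2\zeta$ of the ideal one. The other agents take turns long enough for the same accuracy.

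*The fall.* The errors of successive turns add. So a batch started at $\xi$ ends within
$$2\zeta nS+\frac{\varepsilon}{2(K+1)}=\frac{\varepsilon}{K+1}$$
of $\Pi_v\xi$. By induction, the $k$-th new actions of $v$ are within $k\varepsilon/(K+1)$ of her solo actions. After the last batch, all registers not owned by $v$ are therefore at most $\theta_0+\varepsilon$. So are the targets of $v$, which are averages of these registers.

*Readiness to rise.* Continue the resulting history of $u$ by her solo process up to count $M$. Each of her registers then equals the expected value of the first action of index at most $m+\Lambda$ on the corresponding trace. This index lies in $(m,m+\Lambda]$ with probability at most $\varepsilon/3$, by the choice of $m$. It is at most $m_0$ with probability at most $\varepsilon/3$, by Lemma 2. In all other cases the value is at least $\theta_1-\zeta$.

Hence all registers of $u$, and so all coordinates of $\Pi_u\xi$, are at least $\theta_1-\zeta-2\varepsilon/3\ge\theta_1-\varepsilon$. The symmetric statement follows by exchanging $u$ with $v$ and replacing every value $a$ by $1-a$. ∎

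*Proof of Theorem 4.* We first find a history that is ready to fall from some $\theta_1$ to some $\theta_0<\theta_1$.

If $n\ge3$, connectivity lets us name the two agents so that $u$ has a neighbor other than $v$. Give $v$ kindness $0$ and everybody else kindness $1$. The initial history is ready to fall from $\alpha$ to $0$, with $K=0$.

If $n=2$, take $k_v=0$ and $k_u=1$, and let $v$ act once. Her solo process is the sequence in Lemma 3, with $\delta=\delta_u$ and $s=s_v$. Here $\rho=r_u/s_u$ if $y=x$, and $\rho=1$ if $y=\bar x$. The present target of $u$ is $e(2)$, and at count $m$ the map $\Pi_v$ sets the registers of $u$ to $e(m)$. By Lemma 3, some $e(m)$ differs from $e(2)$. Replacing each $k_i$ by $1-k_i$ if necessary, we may assume that it is smaller, as required.

Now apply Lemma 6 and its symmetric version alternately, with errors whose sum is at most $(\theta_1-\theta_0)/3$. Every agent acts infinitely often, and every edge satisfies
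$$\limsup_t x_{i,j}(t)-\liminf_t x_{i,j}(t)\ge(\theta_1-\theta_0)/3.$$
For this schedule, $x_{i,j}(t)$ is linear in the kindness vector. The vectors for which it converges form a subspace, and we have shown that this subspace is proper. ∎

## 5 Additional Notes

The proof of Theorem 3 uses the coefficients only through their lower bound $\alpha$. The theorem therefore remains true when the coefficients change over time, provided that every register read by an action keeps a coefficient of at least $\alpha$. They may even depend on the history, since the proof applies to the coefficients that actually occur.

When $y=\bar x$ and all $r_i=0$, each floating agent takes the same action on all her neighbors. The model is then DeGroot's opinion dynamics [6] with inertia, memory and arbitrary update times, and Theorems 2–4 apply to it.

## 6 Related Work

The model and the cumulative opinion come from [10]. Discounts $1,0,0,\dots$ give short reputations, so Theorem 2 includes convergence in the last-action model under our standing assumption. It does not include the rates and the formulas for floating limits obtained there.

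Consensus with bounded delays is studied in [2, 3, 11, 12, 14], and [2] shows that unrestricted delays and timing can destroy it. In our oscillating processes, everybody always sees the current actions, and the weights are fixed discount functions. Only the order of the actions is chosen.

Among works on unbounded memory, the closest are those of Chu and Porter [4], who give convergence conditions for opinion models derived from waiting-time distributions, and of Pignotti and Wang [9], who prove exponential consensus for continuous-time systems with infinite fading memory. We know of no earlier characterization of the memories that guarantee convergence under every schedule.

Representing averages by a backward random walk is standard, and Elboim, Peres and Peretz [7] use it for asynchronous DeGroot dynamics. The game in Lemma 5 is inspired by the two tokens of Coppersmith, Tetali and Winkler [5], where an adversary chooses which token moves. The choice of the interval in Lemma 6 is an averaged form of the fact that a renewal process with infinite mean rarely visits a distant interval of fixed length [8].

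## 7 Conclusions and Future Work

For normalized nonincreasing discounts and nondegenerate coefficients, we have determined when reciprocation with full memory stabilizes under every schedule. The result gives a group three separate ways to guarantee stability: including one fixed agent, having at most one intermediate reputation, or acting at comparable rates. In Example 1, this means that strengthening memory can either destroy the guarantee or restore it, depending on how far it is strengthened.

Several questions remain. Our proof gives no rate of convergence for general memories and no formula for the floating limit. The oscillating schedules necessarily have unbounded ratios between counts, and we do not know how slowly these ratios may grow. Discounts that are not monotone, such as those that emphasize first impressions, fall outside our proofs.
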